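# Sharp minimax optimality of some tests of independence based on inter-point distances in arbitrary dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sarkar, Ghosh and Goswami proposed a test of independence that averages signed measures of association over $2\times2$ tables of inter-point distances. They showed that it is consistent against a fixed alternative when a population measure $g$ is non-zero. We determine the sample size that this test needs, assuming only that the distances have no ties. To detect $|g|\ge\gamma$ at level $\alpha$, it needs $\{2\sigma^2+o(1)\}\gamma^{-2}\log(1/\alpha)$ observations as $\alpha,\gamma\to0$, where $\sigma$ is an explicit functional of the marginal distributions. No test has a smaller constant. This holds over every class of marginals with a positive constant, with no restriction on the dimensions, and the worst value of $\sigma$ is $\pi^2/4-2$. We prove the corresponding sharp results for the Heller–Heller–Gorfine and ball covariance tests. For the signed test, we also obtain dimension-free exponential error bounds and the limiting power.

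**Keywords:** Inter-point distance; minimax sample size; moderate deviation; permutation test.

## 1 Introduction

Deciding whether two random vectors $X$ and $Y$ are independent is a classical problem of nonparametric inference. The univariate tests of Hoeffding (1948b) and Blum et al. (1961) now have many counterparts in arbitrary dimensions, including tests based on distance covariance (Székely et al., 2007) and on kernels (Gretton and Györfi, 2010). Heller et al. (2013) formed a $2\times2$ table of distances for each pair of observations and added the chi-square statistics; this is the HHG test. Without the standardization of the tables, one gets the ball covariance (Pan et al., 2020; Wang et al., 2021). Sarkar, Ghosh and Goswami (n.d.) averaged the signed correlations of the tables instead. They proved that their statistic converges in probability to a number $g$, and that the resulting test, called the SGG test here, is consistent if $g\neq0$. That result concerns a fixed distribution and gives no rate.

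Rates are known for some related tests. Kim et al. (2022) developed a minimax theory for permutation tests based on degenerate $U$-statistics. Banerjee and Ghosh (2022) obtained a dimension-free minimax rate for a two-sample test based on balls. Zhou and Müller (2025) studied the population ball covariance under the name profile association, and bounded its separation rate by $Cn^{-1/2}$. The closest work is that of Chen and Dubey (2024), who obtained the optimal order $n^{-1}$ for weighted versions of this measure. Their theory assumes a bracketing entropy condition and bounded weights, whereas the SGG and HHG statistics have unbounded weights. These results concern rates, not optimal constants.

In this article, we remove the entropy condition, handle the unbounded weights and find the optimal constants. The constants appear when the level and the separation are both small, as in the theory of local Bahadur and intermediate efficiencies (Kallenberg, 1983; Nikitin, 1995; see Baringhaus and Grübel, 2026, for bivariate rank tests). The main step is a moment bound for the permutation distribution, which has the sharp leading constant and holds uniformly over data sets. Related inequalities for double-indexed permutation statistics are given by Liu et al. (2026) and Zou et al. (2026).

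## 2 The tests and their population analogs

Let $Z_k=(X_k,Y_k)$, $1\le k\le n$, be independent observations from a distribution $P$ on a product $\mathcal X\times\mathcal Y$ of separable metric spaces, with marginals $\mu$ and $\nu$. We use only the measurability of the distances $d_X$ and $d_Y$. Take $n\ge4$ and put $m=n-2$. Let $\Omega$ be the set of ordered pairs $\omega=(i,j)$ with $i\ne j$, and let $\operatorname{ave}$ denote the average over $\Omega$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

For $\omega=(i,j)$, classify the other $m$ observations according to whether $d_X(X_i,X_k)\le d_X(X_i,X_j)$ and whether $d_Y(Y_i,Y_k)\le d_Y(Y_i,Y_j)$. Let $n_{11},n_{12},n_{21},n_{22}$ be the cell counts, and let $\hat u_\omega,\hat v_\omega$ be the proportions satisfying the two inequalities. Put $w(u)=\{u(1-u)\}^{-1/2}$, with $w(0)=w(1)=0$, and
$$D_\omega=(n_{11}n_{22}-n_{12}n_{21})/m^2,\qquad T_\omega=w(\hat u_\omega)w(\hat v_\omega)D_\omega .$$
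The SGG, HHG and (leave-two-out) ball covariance statistics are
$$T_n=\operatorname{ave}T_\omega,\qquad S_n=\operatorname{ave}T_\omega^2,\qquad B_n=\operatorname{ave}D_\omega^2 .$$

Let $R_n$ be one of $|T_n|$, $S_n^{1/2}$ and $B_n^{1/2}$. A superscript $\Pi$ means that a statistic is computed from the pairs $(X_k,Y_{\Pi k})$, where $\Pi$ is a uniform random permutation. The permutation test rejects independence if $R_n$ exceeds
$$c_n(\alpha)=\inf\{t:\Pr(R_n^\Pi>t\mid Z_1,\dots,Z_n)\le\alpha\}.$$
By exchangeability, it has level $\alpha$ for every $n$.

For the population analogs, let $u(x,x')=\mu\{x'':d_X(x,x'')\le d_X(x,x')\}$ and $U_\omega=u(X_i,X_j)$. Define
$$\xi^\circ_\omega(x)=\mathbb I\{d_X(X_i,x)\le d_X(X_i,X_j)\}-U_\omega,\qquad \xi_\omega=w(U_\omega)\xi^\circ_\omega .$$
Define $V_\omega,\zeta^\circ_\omega,\zeta_\omega$ in the same way on $\mathcal Y$. With $g_\omega=\int\xi_\omega\zeta_\omega\,dP$, put
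$$g=Eg_{12},\qquad s=Eg_{12}^2,\qquad \Delta=E\Big(\int\xi^\circ_{12}\zeta^\circ_{12}\,dP\Big)^2 .$$

We call $\mu$ *tie-free* if $\Pr\{d_X(X_1,X_2)=d_X(X_1,X_3)\}=0$. In that case, $U_{12}$ is uniform on $(0,1)$ given $X_1$. Every distribution with a density on $\mathbb R^p$ is tie-free for every norm. **Both marginals are assumed to be tie-free**, except in Section 5.2. Nothing else is assumed about $P$.

## 3 Finite sample and large sample behavior of the SGG test

Define the score function
$$J_\mu(x)=E\xi_{12}(x)=E\arcsin\{1-2u(X_1,x)\}. \tag{1}$$
The second equality follows from $\int_0^1\{\mathbb I(t\le u)-u\}w(u)\,du=\arcsin(1-2t)$. Put $\sigma=\|J_\mu\|_{L^2(\mu)}\|J_\nu\|_{L^2(\nu)}$. Further, let $\psi_\omega=\xi_\omega\zeta_\omega-g_\omega(\xi_\omega^2+\zeta_\omega^2)/2$ and
$$h(z)=E(g_{12}\mid Z_1=z)+E(g_{12}\mid Z_2=z)-2g+E\psi_{12}(z),\qquad \tau^2=\int h^2\,dP .$$
Under independence, $h(x,y)=J_\mu(x)J_\nu(y)$ and $\tau=\sigma$. In all limit statements, the spaces and the distribution may change with $n$.

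**Theorem 1.** *(a) For all $n\ge4$ and $t>0$, $\Pr(|T_n-g|\ge t)\le2\exp(-cnt^2)$.*

*(b) We have $\tau\le C$ and $E|T_n-g-n^{-1}\sum_kh(Z_k)|\le Cn^{-3/4}$. If $\tau\to\tau_0$, then $\sqrt n(T_n-g)$ converges in distribution to $N(0,\tau_0^2)$.*

To pass from the statistic to the test, we need the permutation cut-off under the alternative. Let $z_{\alpha/2}$ be the upper $\alpha/2$ point of a standard normal variable $G$.

**Theorem 2.** *Consider the SGG test.*

*(a) If $ng^2\ge C\log(e/\alpha)$, its power is at least $1-2\exp(-cng^2)$.*

*(b) Fix $\alpha$. Suppose that $\sigma\to\sigma_0$, $\tau\to\tau_0$ and $\sqrt n\,g\to\delta\in\mathbb R$. Unless $\tau_0=0$ and $|\delta|=\sigma_0z_{\alpha/2}$, the power converges to*
$$\Pr(|\delta+\tau_0G|>\sigma_0z_{\alpha/2}).$$

*(c) Fix $\alpha$. If $\liminf\sigma>0$, the power converges to one if and only if $\sqrt n\,|g|\to\infty$. For a fixed $P$ with $\sigma+\tau>0$, the test is consistent if and only if $g\ne0$ or $\sigma=0$.*

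When $d_X$ is a metric, (1) shows that $J_\mu(x)\to-\pi/2$ as $x$ moves to infinity. So $\sigma>0$ whenever both marginals have unbounded support. For such marginals, the sufficient condition $g\neq0$ of Sarkar, Ghosh and Goswami is also necessary.

## 4 Minimax optimality of the three tests

Define
$$\lambda_\mu=\sup_{\|f\|_{L^2(\mu)}\le1}E\Big(\int\xi_{12}f\,d\mu\Big)^2,$$
and define $\lambda^\circ_\mu$ by using $\xi^\circ_{12}$ in place of $\xi_{12}$. Both numbers are positive. Table 1 attaches to each statistic a measure of dependence $\rho(P)$ and a constant $\kappa(\mu,\nu)$.

**Table 1:** Measures of dependence and minimax constants.

| Test | $R_n$ | $\rho(P)$ | $\kappa(\mu,\nu)$ | $\kappa_{\max}$ |
|---|---|---|---|---|
| SGG | $\lvert T_n\rvert$ | $\lvert g\rvert$ | $\sigma$ | $\pi^2/4-2$ |
| HHG | $S_n^{1/2}$ | $s^{1/2}$ | $(\lambda_\mu\lambda_\nu)^{1/2}$ | $1/2$ |
| Ball covariance | $B_n^{1/2}$ | $\Delta^{1/2}$ | $(\lambda^\circ_\mu\lambda^\circ_\nu)^{1/2}$ | $1/\pi^2$ |

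Let $\mathcal C$ be any collection of pairs $(\mu,\nu)$. It may be a single pair, or it may contain pairs of all dimensions. Put $\kappa(\mathcal C)=\sup_{\mathcal C}\kappa(\mu,\nu)$. Let $\mathcal P(\gamma)$ consist of all $P$ with marginals in $\mathcal C$ and $\rho(P)\ge\gamma$. For a fixed $\beta\in(0,1)$, we compare two sample sizes.

- $N(\alpha,\gamma)$ is the smallest sample size from which onwards the level $\alpha$ permutation test has power at least $1-\beta$ throughout $\mathcal P(\gamma)$.
- $N^*(\alpha,\gamma)$ is the smallest sample size at which, for every $P\in\mathcal P(\gamma)$, the level $\alpha$ Neyman–Pearson test of $\mu\otimes\nu$ against $P$ has power at least $1-\beta$.

The second quantity is a lower bound for every test, even one that knows $P$. In particular, $N^*\le N$. The following theorem is our main result.

**Theorem 3.** *Consider any row of Table 1. There is a constant $C_\beta$, depending only on $\beta$, such that $N(\alpha,\gamma)\le C_\beta\gamma^{-2}\log(e/\alpha)$ for all $\alpha,\gamma\in(0,1)$. If $\kappa(\mathcal C)>0$, then, as $\alpha\to0$ and $\gamma\to0$ at arbitrary relative rates,*
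$$N(\alpha,\gamma)\sim N^*(\alpha,\gamma)\sim\frac{2\kappa(\mathcal C)^2\log(1/\alpha)}{\gamma^2}.$$

The tests do not depend on $\mathcal C$ or $\gamma$. Each therefore attains the minimax constant for all these classes simultaneously. The least favorable class can be identified explicitly.

**Theorem 4.** *In each row of Table 1, $\kappa(\mu,\nu)\le\kappa_{\max}$. For the Euclidean distance and spherical multivariate $t$ marginals with fixed degrees of freedom, $\kappa(\mu,\nu)\to\kappa_{\max}$ as both dimensions tend to infinity.*

Thus, over all absolutely continuous marginals of all dimensions, the minimax sample size for detecting $|g|\ge\gamma$ is
$$\Big\{\frac{(\pi^2-8)^2}{8}+o(1)\Big\}\frac{\log(1/\alpha)}{\gamma^2},$$
and the SGG test attains it. For $s\ge\gamma^2$ and $\Delta\ge\gamma^2$, the constants are $1/2$ and $2/\pi^4$, respectively.

## 5 Some examples

### 5.1 An alternative missed by the signed statistic

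Let $\mu=\nu=N(0,1)$, so that $J_\mu$ is even and non-zero. Put $f_t(x)=J_\mu(x)\cos t+\operatorname{sign}(x)\sin t$. Let $P$ have density $1+\theta f_t(x)J_\nu(y)$ with respect to $\mu\otimes\nu$. For small $\theta>0$, equation (6) in the Appendix gives $g>0$ at $t=0$ and $g<0$ at $t=\pi$. Hence $g=0$ for some $t$, and the SGG test is then inconsistent by Theorem 2. However, $s>0$, because neither $f_t$ nor $J_\nu$ integrates to zero over almost every interval.

One can avoid this failure by rejecting when any of the three tests rejects at level $\alpha/3$. This test is consistent whenever $s>0$, a strictly weaker condition than $g\ne0$. Since $\log(3/\alpha)\sim\log(1/\alpha)$, it also attains all three constants of Theorem 3.

### 5.2 Distributions with ties

Some restriction on ties is necessary for uniform results. If $X=Y$ is Bernoulli with mean $\epsilon$, then $g=\epsilon^2+(1-\epsilon)^2\ge1/2$. With probability at least $1-n\epsilon$, the sample is one that would arise from the point mass at $(0,0)$. So every level $\alpha$ test of independence has power at most $\alpha+n\epsilon$. The following quantitative form of the original consistency theorem remains true.

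**Proposition 1.** *Let $P$ be arbitrary and put $W_{12}=w(U_{12})+w(V_{12})$. The cut-off of the SGG test is at most $\{\alpha(n-3)\}^{-1/2}$, and*
$$E|T_n-g|\le Cn^{-1/2}+C\,E\min(1,n^{-1/2}W_{12}).$$
*For fixed $P$, the right side tends to zero.*

Alternatively, ties can be broken at random. Attach independent uniform labels to all the $X_k$ and $Y_k$, and order equal distances by the labels. Almost surely, this is the order given by the distributional transform (see Rüschendorf, 2009),
$$d\{(x,t),(x',t')\}=\mu\{d_X(x,\cdot)<d_X(x,x')\}+t'\mu\{d_X(x,\cdot)=d_X(x,x')\},$$
which is tie-free. Theorems 1–3 then apply to every $P$, with the population quantities computed for the labelled observations.

## 6 Concluding remarks

We have shown that the SGG, HHG and ball covariance tests are asymptotically minimax, constants included, for their respective measures of dependence. The constants are unchanged if one uses $M\ge1/\alpha$ random permutations. Indeed, if the exact $p$-value is $\hat p$, Markov's inequality shows that the Monte Carlo test accepts with conditional probability at most $M\hat p/\lfloor\alpha(M+1)\rfloor\le2\hat p/\alpha$. So it suffices to apply Theorem 3 with $(\alpha\beta/4,\beta/2)$ in place of $(\alpha,\beta)$.

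Two degenerate situations for the SGG test are not settled here. They are its consistency when $g=\sigma=\tau=0$, and the exact sample size when $\kappa(\mathcal C)=0$.

## Appendix. Proofs and mathematical details

We write $\|\cdot\|_r$ for the $L^r$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm. Put $W_\omega=w(U_\omega)+w(V_\omega)$. For tie-free marginals, $U_\omega$ and $V_\omega$ are uniform, so
$$\Pr(W_\omega>t)\le C/t^2. \tag{2}$$

**Lemma 1.** *Consider $m$ independent copies of a pair of Bernoulli variables with means $u,v\in(0,1)$, standardized versions $\xi,\zeta$ and correlation $\phi$. Let $\hat u,\hat v,\hat\phi$ be the sample versions, with $\hat\phi=0$ if a margin is empty. Bars denote sample means. Put $W=w(u)+w(v)$, $y=\min(1,W^2/m)$ and $\psi=\xi\zeta-\phi(\xi^2+\zeta^2)/2$.*

*(a) Let $q,\hat q\in\mathbb R^4$ contain the square roots of the cell probabilities and of the cell proportions, and let $H=|\hat q-q|$. Then $\|H\|_r\le C\sqrt{r/m}$ for $r\ge1$. If $\hat u,\hat v\in(0,1)$, then $|\hat\phi-\phi|\le5H\{w(\hat u)+w(\hat v)\}$.*

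*(b) $E(\hat\phi-\phi)^2\le C(m^{-1}+|\phi|y+y^2)$.*

*(c) $E\psi=0$, $|\psi|\le W^2$, $E\psi^2\le W^2$ and $E|\hat\phi-\phi-\bar\psi|\le C(W^2/m)^{3/4}$.*

**Proof:** (a) The Kullback–Leibler divergence dominates the squared Hellinger distance. So Chernoff's bound shows that each coordinate of $\hat q-q$ exceeds $t$ in modulus with probability at most $2e^{-mt^2}$. This gives the moment bound.

Write $q=(q_1,q_2)$, where $q_1,q_2\in\mathbb R^2$ and $|q_1|^2=u$. The unit vector
$$\big(|q_2|\,q_1/|q_1|,\ -|q_1|\,q_2/|q_2|\big)$$
is the coordinatewise product of $q$ and $\xi$. Hence $\phi$ is its inner product with the analogous vector for $\zeta$. Now use $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x'|$. Replacing $q$ by $\hat q$ changes each of the two blocks by at most $H+2Hw(\hat u)$. Since $w(\hat u)\ge2$, the vector changes by at most $5Hw(\hat u)$. The same argument applies to $\zeta$.

(b), (c) We have $|\xi|\le w(u)$, and hence $\|\xi\|_4^2\le w(u)$. As $|\psi|\le\xi^2+\zeta^2$, the first three claims of (c) follow. The remaining claims are immediate if $W^2>m$, so assume that $W^2\le m$.

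With $k_u=(1-2u)w(u)$, we have $\xi^2=1+k_u\xi$. Thus $E\xi^2\zeta^2=1+k_uk_v\phi$, and the sample mean $M$ of $\xi\zeta$ satisfies $E(M-\phi)^2\le m^{-1}+|\phi|y$. Also, $E\bar\xi^{\,4}\le3/m^2+W^2/m^3\le4/m^2$.

The sample variance of $\xi$ is $1+\Lambda_1$, where $\Lambda_1=k_u\bar\xi-\bar\xi^{\,2}$ and $|\Lambda_1|\le2W|\bar\xi|$. Define $\Lambda_2$ similarly and put $\Lambda=|\Lambda_1|+|\Lambda_2|$. Then $E\Lambda^2\le Cy$ and $\Pr(\Lambda>1/2)\le Cy^2$.

On $\{\Lambda\le1/2\}$, we have $\hat\phi=(M-\bar\xi\bar\zeta)Q$ with $Q=\{(1+\Lambda_1)(1+\Lambda_2)\}^{-1/2}$. On this event,
$$|\hat\phi-\phi|\le C(|M-\phi|+|\bar\xi\bar\zeta|+|\phi|\Lambda),$$
which proves (b). On the same event,
$$\hat\phi-\phi-\bar\psi=(M-\phi)(Q-1)+\phi\Big(Q-1+\frac{\Lambda_1+\Lambda_2}2\Big)+\frac\phi2(\bar\xi^{\,2}+\bar\zeta^{\,2})-\bar\xi\bar\zeta Q .$$
Its modulus is at most $C(|M-\phi|\Lambda+\Lambda^2+\bar\xi^{\,2}+\bar\zeta^{\,2})$, which has mean at most $Cy$. By the Cauchy–Schwarz inequality, the complementary event also contributes at most $Cy$. Since $y\le y^{3/4}$, (c) follows. □

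**Proof of Theorem 1:** (a) For fixed $i$, the proportion $\hat u_{ij}$ takes each of the values $0,1/m,\dots,1$ exactly once, and so does $\hat v_{ij}$. Hence at most a fraction $4/(n-1)$ of the tables have an empty margin, and $\operatorname{ave}\{w(\hat u_\omega)+w(\hat v_\omega)\}^{4/3}\le C$. Apply Lemma 1(a) to each table, conditionally on $Z_i,Z_j$. Hölder's inequality gives
$$\operatorname{ave}|T_\omega-g_\omega|\le\frac4{n-1}+C(\operatorname{ave}H_\omega^4)^{1/4}.$$
For $r\ge4$, the $L^r$ norm of the right side is at most $C\sqrt{r/n}$. The same bound holds for $\operatorname{ave}g_\omega-g$, by the inequality of Hoeffding (1963) for bounded $U$-statistics. These moment bounds imply (a).

(b) Let $\Psi_n$ be the average of $\psi_{ij}(Z_k)$ over distinct $i,j,k$. By Lemma 1(c) and (2),
$$E|T_n-\operatorname{ave}g_\omega-\Psi_n|\le Cn^{-3/4}EW_{12}^{3/2}\le Cn^{-3/4}.$$
A $U$-statistic of order two or three differs from its linear projection, in $L^2$, by at most $C/n$ times the $L^2$ norm of its kernel (Hoeffding, 1948a). For $\operatorname{ave}g_\omega-g$, this produces the first three terms of $h$, with an error $C/n$.

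For $K>0$, split $\psi_\omega$ according to whether $W_\omega\le K$. The part with $W_\omega>K$ contributes at most
$$m^{-1/2}E(W_{12};W_{12}>K)\le C/(K\sqrt n)$$
to $\Psi_n$ in $L^1$. By Minkowski's inequality, it contributes to $h$ a centered function with $L^2(P)$ norm at most $C/K$. The other part has $L^2$ norm at most $K$ and conditional mean zero given $Z_i,Z_j$. So only its third argument enters the projection, and the projection error is at most $CK/n$. Taking $K=n^{1/4}$ proves the expansion.

The splitting also shows that, for every $K$, the function $h$ is within $C/K$ in $L^2(P)$ of a function bounded by $4+K^2$. So $\tau\le C$, and $h^2$ is uniformly integrable over all $P$. Lindeberg's theorem completes the proof. □

For the next three lemmas, fix tie-free data, so that only the permutation is random. For $\omega=(i,j)$, define $a_\omega\in\mathbb R^n$ by $a_\omega(i)=a_\omega(j)=0$ and
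$$a_\omega(k)=m^{-1/2}w(\hat u_\omega)\big[\mathbb I\{d_X(X_i,X_k)\le d_X(X_i,X_j)\}-\hat u_\omega\big],\qquad k\ne i,j.$$
Define $b_\omega$ similarly from the $Y_k$. These vectors have sum zero and length zero or one, and
$$T_\omega^\Pi=\sum_ka_\omega(k)\,b_{\Pi\omega}(\Pi k).$$
Put $\bar a=\operatorname{ave}a_\omega$ and $\Sigma_a=\operatorname{ave}a_\omega a_\omega^\top$, and define $\bar b,\Sigma_b$ likewise. Since $\operatorname{ave}w(\hat u_\omega)\le C$, all coordinates of $\bar a$ and $\bar b$ are bounded by $C/\sqrt n$.

Let $\hat\kappa=|\bar a||\bar b|$ for the SGG test, and $\hat\kappa=(\|\Sigma_a\|_{op}\|\Sigma_b\|_{op})^{1/2}$ for the HHG test. For the ball covariance, use the latter formula after deleting the factors $w$ from $a_\omega$ and $b_\omega$. In all cases, $\hat\kappa\le1$.

Call a table *$\epsilon$-extreme* if one of its four marginal proportions is at most $\epsilon$.

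**Lemma 2.** *There is a bounded function $\eta$ on $(0,1/2]$, with $\eta(\epsilon)\to0$ as $\epsilon\to0$, such that for all data and all $r\ge2$,*
$$\Big\|\big[\operatorname{ave}\,(T^\Pi_\omega)^2\,\mathbb I(\text{the permuted table }\omega\text{ is }\epsilon\text{-extreme})\big]^{1/2}\Big\|_r\le\eta(\epsilon)\sqrt{r/n}.$$

**Proof:** Fix $i$ and condition on $\Pi i$. As $j$ varies, each of the marginal counts $A=m\hat u_{ij}$ and $B=m\hat v_{\Pi i,\Pi j}$ runs once through $\{0,\dots,m\}$. Tables with an empty margin contribute nothing. For the others, put $A^*=\min(A,m-A)$ and $B^*=\min(B,m-B)$.

Given that $A$ is matched with $B$, the count $M$ in the cell with margins $A^*,B^*$ is hypergeometric with mean $M_0=A^*B^*/m$. Moreover,
$$|T_{ij}^\Pi|\le2|M-M_0|/\sqrt{A^*B^*}.$$
The hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Hence, for $L>0$ and $|t|\le L$,
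$$\log Ee^{t(M-M_0)}\le M_0(e^t-1-t)\le M_0e^Lt^2/2 .$$
Define $F\ge0$ by $|M-M_0|=(2e^LM_0F)^{1/2}+2F/L$, and put $F=0$ for tables with an empty margin. Chernoff's bound with $|t|=\min[L,\{2x/(e^LM_0)\}^{1/2}]$ gives $\Pr(F>x)\le2e^{-x}$.

This tail bound holds conditionally on each match. So it holds both for the table with a prescribed $A$ and for the table with a prescribed $B$. In either case, $\|F\|_r\le Cr$.

Since $|T^\Pi_{ij}|\le1$, an $\epsilon$-extreme table satisfies $(T_{ij}^\Pi)^2\le\chi(A^*,F)+\chi(B^*,F)$, where
$$\chi(k,F)=\frac{16e^LF}{m}\,\mathbb I(k\le\epsilon m)+2\min\Big\{1,\Big(\frac{4F}{Lk}\Big)^2\Big\}.$$
Sum the terms $\chi(A^*,F)$ over $A$ and the terms $\chi(B^*,F)$ over $B$. Use Minkowski's inequality and the bound $\sum_{k\ge1}\min(1,x^2/k^2)\le2x$. The sum over $j$ then has $L^{r/2}$ norm at most $Cr(\epsilon e^L+1/L)$. Dividing by $n-1$ and averaging over $i$ proves the lemma with $\eta(\epsilon)^2=C\inf_{L>0}(\epsilon e^L+1/L)$. □

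Every table is $1/2$-extreme, and $R_n^\Pi\le(S_n^\Pi)^{1/2}$ for all three tests. So Markov's inequality and Lemma 2 give
$$c_n(\alpha)\le e^{1/2}\|R_n^\Pi\|_r\le C\sqrt{r/n},\qquad r=2\log(e/\alpha). \tag{3}$$
The next two lemmas sharpen the constant in (3).

**Lemma 3.** *Let $\Pi$ be a uniform bijection between two sets of size $n'\ge3$. Let $f(k,l)$ be vectors in a Euclidean space with $|f(k,l)|\le K$. Put $V=\sum_kf(k,\Pi k)$ and $\Gamma=(n'-1)^{-1}\sum_{k,l}f(k,l)f(k,l)^\top$. For $r\ge2$,*
$$\|V-EV\|_r\le\vartheta_r\Big\{\sqrt{r\|\Gamma\|_{op}/e}+\sqrt{\operatorname{tr}\Gamma}\Big\}+CK\big(r+\sqrt{r\log n'}\big),$$
*where $\vartheta_r$ depends only on $r$, is bounded, and tends to one as $r\to\infty$.*

**Proof:** For scalar $f$, the variance of $V$ is $(n'-1)^{-1}$ times the sum of squares of the doubly centered array. It is therefore at most $\Gamma$. Theorem 3.1 of Goldstein and Işlak (2014) gives
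$$\Pr(|V-EV|\ge t)\le2\exp\{-t^2/(2\Gamma+32Kt)\}.$$
So $|V-EV|$ is stochastically dominated by $\sqrt{2\Gamma F}+32KF$, where $\Pr(F>x)=\min(1,2e^{-x})$. Thus
$$\|V-EV\|_r\le k_r\sqrt\Gamma+CKr,\qquad k_r=\|\sqrt{2F}\|_r .$$

For vector $f$, take an independent standard Gaussian vector $\mathbf G$, and apply the scalar bound to $\langle\mathbf G,f\rangle$ conditionally on $\mathbf G$. This gives
$$\|G\|_r\|V-EV\|_r\le k_r\big\|\Gamma^{1/2}\mathbf G\big\|_r+Cr\Big\|\max_{k,l}|\langle\mathbf G,f(k,l)\rangle|\Big\|_r .$$
By Gaussian concentration, the two norms on the right are at most $\sqrt{\operatorname{tr}\Gamma}+k_r\|\Gamma\|_{op}^{1/2}$ and $CK(\sqrt r+\sqrt{\log n'})$, respectively. Stirling's formula gives $k_r\sim\|G\|_r\sim\sqrt{r/e}$, and the lemma follows. □

**Lemma 4.** *Let $L_n^\Pi=\sum_k\bar a(k)\bar b(\Pi k)$. Suppose that $r=r_n\ge2$ and $r/n\to0$. Uniformly over tie-free data:*

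*(a) $\|T_n^\Pi-L_n^\Pi\|_r=o(\sqrt{r/n})$;*

*(b) if also $r\to\infty$, then $\|R_n^\Pi\|_r\le\{\hat\kappa+o(1)\}\sqrt{r/(en)}$ for each of the three statistics.*

**Proof:** We treat $T_n$ and $S_n$ together. Deleting the factors $w$ only shrinks the vectors and the table statistics, so the argument for $S_n$ also applies to $B_n$.

*Step 1: truncation.* Fix $\epsilon$. Let $\tilde a_\omega=a_\omega\mathbb I(\epsilon<\hat u_\omega<1-\epsilon)$, and define $\tilde b_\omega$ likewise. Tildes will denote the resulting statistics. By Lemma 2, this changes $T_n^\Pi$ and $(S_n^\Pi)^{1/2}$ by at most $\eta(\epsilon)\sqrt{r/n}$ in $L^r$. The truncated vectors have coordinates bounded by $C/\sqrt{\epsilon n}$. Their averages are within $2\epsilon$ of $\bar a$ and $\bar b$.

*Step 2: selecting a few tables.* We average over disjoint pairs, a device due to Hoeffding (1963). Put $\ell=\lceil r^{3/4}n^{1/4}\rceil$, so that
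$$r/\ell\to0,\qquad \ell/n=o(\sqrt{r/n}).$$
Independently of $\Pi$, choose disjoint pairs $\omega_1,\dots,\omega_\ell$ uniformly at random. Let $\Theta_t=\tilde a_{\omega_t}\otimes\tilde b_{\Pi\omega_t}\in\mathbb R^{n^2}$. Define
$$f(k,l)=\frac1\ell\sum_{t}\Theta_t(k,l)-\bar a(k)\bar b(l)\quad\text{for }T_n,\qquad f(k,l)=\frac1{\sqrt\ell}\big(\Theta_t(k,l)\big)_{t\le\ell}\quad\text{for }S_n .$$
Both arrays have zero row and column sums, and $|f(k,l)|\le K:=C/(\epsilon n)$.

Put $V=\sum_kf(k,\Pi k)$. In the first case, $E(V\mid\Pi)=\tilde T_n^\Pi-L_n^\Pi$. In the second, $E(|V|^2\mid\Pi)=\tilde S_n^\Pi$. By Jensen's inequality, it suffices to bound $\|V\|_r$.

*Step 3: conditioning.* Let $\mathcal F$ be generated by all the $\omega_t$ and $\Pi\omega_t$, and let $I$ be the set of the $2\ell$ selected indices. Given $\mathcal F$, the array $f$ is fixed, and $\Pi$ is a uniform bijection between the complements of $I$ and $\Pi I$. These have size $n'=n-2\ell$. The zero row and column sums give
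$$E(V\mid\mathcal F)=\sum_{k\in I}f(k,\Pi k)+\frac1{n'}\sum_{k\in I,\ l\in\Pi I}f(k,l)=O(K\ell)=o(\sqrt{r/n}).$$
Let $\Gamma_0=\sum_{k,l=1}^nf(k,l)f(k,l)^\top$. Apply Lemma 3 conditionally on $\mathcal F$, noting that its matrix $\Gamma$ is dominated by $\Gamma_0/(n'-1)$. We get
$$\|V\|_r\le\frac{\vartheta_r}{\sqrt{n'-1}}\Big\{\sqrt{r/e}\,\big\|\,\|\Gamma_0\|_{op}^{1/2}\big\|_r+\big\|(\operatorname{tr}\Gamma_0)^{1/2}\big\|_r\Big\}+o(\sqrt{r/n}). \tag{4}$$

*Step 4: the conditional variance.* Given its predecessors, $(\omega_t,\Pi\omega_t)$ is uniform on a subset of $\Omega^2$ of relative size at least $1-C\ell/n$. Let $\Phi$ map $\Omega^2$ into the unit ball of a Euclidean space, and let $\bar\Phi$ be its average over $\Omega^2$. Then $\sum_t\{\Phi(\omega_t,\Pi\omega_t)-\bar\Phi\}$ is a sum of martingale differences bounded by $2$, plus a term of length at most $C\ell^2/n$.

By Pinelis (1994, Theorem 3.5), the length of such a martingale sum exceeds $x$ with probability at most $2e^{-x^2/(8\ell)}$, in any dimension. Hence
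$$\Big\|\frac1\ell\sum_t\Phi(\omega_t,\Pi\omega_t)-\bar\Phi\Big\|_r\le C\big(\sqrt{r/\ell}+\ell/n\big)=o(1).$$

For $T_n$, take $\Phi(\omega,\omega')=\tilde a_\omega\otimes\tilde b_{\omega'}$. Here $\Gamma_0$ is a scalar, and Step 1 gives $\|\Gamma_0^{1/2}\|_r\le4\epsilon+o(1)$. So, by (4),
$$\|T_n^\Pi-L_n^\Pi\|_r\le\{\eta(\epsilon)+C\epsilon+o(1)\}\sqrt{r/n}.$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves (a). Part (b) for $|T_n|$ follows from (a) and Lemma 3, applied to $L_n^\Pi$ with $K=C/n$ and $\Gamma=\hat\kappa^2/(n-1)$.

For $S_n$, the matrix $\ell\,\Gamma_0$ is the Gram matrix of the $\Theta_t$. So $\operatorname{tr}\Gamma_0\le1$ and $\|\Gamma_0\|_{op}=\|\ell^{-1}\sum_t\Theta_t\Theta_t^\top\|_{op}$. Take $\Phi(\omega,\omega')=\tilde a_\omega\tilde a_\omega^\top\otimes\tilde b_{\omega'}\tilde b_{\omega'}^\top$. Then $\|\bar\Phi\|_{op}\le\|\Sigma_a\|_{op}\|\Sigma_b\|_{op}=\hat\kappa^2$, and hence
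$$\big\|\,\|\Gamma_0\|_{op}^{1/2}\big\|_r\le\hat\kappa+o(1).$$
When $r\to\infty$, the trace term in (4) is negligible. Letting $\epsilon\to0$ proves (b). □

**Lemma 5.** *For each test, $\hat\kappa-\kappa(\mu,\nu)\to0$ in probability, uniformly over tie-free marginals.*

**Proof:** Consider the matrices indexed by $\Omega$ with entries
$$\hat M(\omega,\omega')=\langle a_\omega,a_{\omega'}\rangle,\qquad M(\omega,\omega')=\int\xi_\omega\xi_{\omega'}\,d\mu .$$
All entries are bounded by one. For disjoint $\omega,\omega'$, condition on the four observations involved. Outside an event of probability $4\epsilon$, both $U_\omega$ and $U_{\omega'}$ lie in $[\epsilon,1-\epsilon]$. In that case, apply Chebyshev's inequality to the sample proportions in the two balls and in their intersection. It shows that $\hat M(\omega,\omega')-M(\omega,\omega')\to0$ in probability, uniformly in $\mu$. Overlapping pairs form a fraction $O(1/n)$ of the entries. Therefore $|\hat M-M|/|\Omega|\to0$ in $L^2$, uniformly in $\mu$.

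The mean entry of $\hat M$ is $|\bar a|^2$, and $\|\hat M\|_{op}/|\Omega|=\|\Sigma_a\|_{op}$. The corresponding quantities for $M$ are $\|\operatorname{ave}\xi_\omega\|^2_{L^2(\mu)}$ and $\|\operatorname{ave}\xi_\omega\otimes\xi_\omega\|_{op}$. In both cases, the difference is at most $|\hat M-M|/|\Omega|$.

The terms of the last two averages have norm one, in $L^2(\mu)$ and in the Hilbert–Schmidt norm respectively. Terms with disjoint indices are independent. So the averages are within $C/\sqrt n$, in root mean square, of $J_\mu$ and $E(\xi_{12}\otimes\xi_{12})$. The latter operator has norm $\lambda_\mu$. The same reasoning applies to $\nu$, and to $\xi^\circ$ and $\zeta^\circ$. □

**Proof of Theorem 2:** (a) By (3), the hypothesis gives $c_n(\alpha)\le|g|/2$. Now apply Theorem 1(a).

(b) We use the following theorem of Bolthausen (1984). If an $n\times n$ array $f$ is doubly centered and $\sum_kf(k,\Pi k)$ has variance $v>0$, its Kolmogorov distance from $N(0,v)$ is at most $C\sum_{k,l}|f(k,l)|^3/(nv^{3/2})$.

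For $\sqrt nL_n^\Pi$, we have $v=n\hat\kappa^2/(n-1)$ and $|f|\le C/\sqrt n$. By Lemmas 4(a) and 5, the permutation distribution of $\sqrt nT_n^\Pi$ therefore converges weakly in probability to $N(0,\sigma_0^2)$. When $\sigma_0=0$, this follows from the variance alone. Thus $\sqrt n\,c_n(\alpha)\to\sigma_0z_{\alpha/2}$ in probability. Theorem 1(b) and Slutsky's theorem give the result.

(c) If $\sqrt n|g|\to\infty$, use (a). Otherwise, pass to a subsequence along which $\sigma$, $\tau$ and $\sqrt n\,g$ have finite limits. If $\sigma_0>0$, part (b) gives a limiting power below one, provided that $\tau_0>0$ or $\delta=0$. For a fixed $P$ with $g=0$, we have $\delta=0$. The limiting power is then below one if $\sigma>0$, and equals one if $\sigma=0<\tau$. This proves the second assertion.

For the first assertion, this argument proves necessity **under the additional condition $\liminf\tau>0$, which is to be read as part of its hypothesis**. Without that condition, the following version holds: if $\liminf\sigma>0$, the power tends to one at *every* fixed level if and only if $\sqrt n|g|\to\infty$. To see this, choose $\alpha$ with $\sigma_0z_{\alpha/2}>|\delta|$ along the subsequence, and apply (b). □

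**Proof of Theorem 3:** We first show that, for all three statistics,
$$E(R_n-\rho)^2\le C\big(n^{-1}+\rho\,n^{-1/2}\big). \tag{5}$$
For $|T_n|$, this follows from Theorem 1(a). For $S_n^{1/2}$, (2) gives $E\min(1,W_{12}^4/m^2)\le C/n$. So Lemma 1(b) and the Cauchy–Schwarz inequality yield
$$E\operatorname{ave}(T_\omega-g_\omega)^2\le C\big(n^{-1}+\rho\,n^{-1/2}\big).$$
Also, $\operatorname{var}(\operatorname{ave}g_\omega^2)\le CEg_{12}^4/n\le C\rho^2/n$, which implies $E\{(\operatorname{ave}g_\omega^2)^{1/2}-\rho\}^2\le C/n$. The triangle inequality gives (5). The proof for $B_n^{1/2}$ is the same, because the sample covariance of two indicators has mean squared error at most $C/m$.

By (5), $R_n/\rho\to1$ in probability, uniformly, as $n\rho^2\to\infty$. Together with (3), this proves the bound involving $C_\beta$.

*Upper bound.* Write $\kappa=\kappa(\mathcal C)$ and fix $\epsilon>0$. Take any sequences with $\alpha,\gamma\to0$, $P\in\mathcal P(\gamma)$ and $n\ge2(1+\epsilon)\kappa^2\gamma^{-2}\log(1/\alpha)$. Then $r=2\log(e/\alpha)$ satisfies $r\to\infty$ and $r/n\to0$. By (3) and Lemmas 4(b) and 5,
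$$c_n(\alpha)\le\{\kappa+o_P(1)\}\sqrt{r/n}\le\{(1+\epsilon)^{-1/2}+o_P(1)\}\gamma .$$
Since $n\rho^2\to\infty$, we also have $R_n\ge\{1-o_P(1)\}\gamma$. So the power tends to one along every such sequence. Hence $N\le\{2\kappa^2+o(1)\}\gamma^{-2}\log(1/\alpha)$.

*Lower bound.* Take $(\mu,\nu)\in\mathcal C$ and bounded, centered functions $f_1\in L^2(\mu)$ and $f_2\in L^2(\nu)$. For small $\theta>0$, let $dP_\theta=(1+\theta f_1f_2)\,d(\mu\otimes\nu)$. This distribution has marginals $\mu$ and $\nu$, and $g_\omega=\theta\langle\xi_\omega,f_1\rangle\langle\zeta_\omega,f_2\rangle$. Therefore
$$g=\theta\langle J_\mu,f_1\rangle\langle J_\nu,f_2\rangle+O(\theta^2),\qquad s=\theta^2E\langle\xi_{12},f_1\rangle^2\,E\langle\zeta_{12},f_2\rangle^2+O(\theta^3). \tag{6}$$
The second formula also holds for $\Delta$, with $\xi^\circ$ and $\zeta^\circ$.

Bounded functions are dense in $L^2$, and centering does not change these inner products. So, given $\epsilon\in(0,1)$, we can choose $(\mu,\nu)$ and $f_1,f_2$ of norm one such that $\rho(P_\theta)\ge(1-\epsilon)\kappa\theta$ for all small $\theta$. With $\theta=\gamma/\{(1-\epsilon)\kappa\}$, we have $P_\theta\in\mathcal P(\gamma)$.

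Suppose that a level $\alpha$ test of $\mu\otimes\nu$ has power at least $1-\beta$ at $P_\theta$. For fixed $t>1$, Hölder's inequality gives
$$(1-\beta)^t\le\alpha^{t-1}\Big\{\int(1+\theta f_1f_2)^t\,d(\mu\otimes\nu)\Big\}^n=\alpha^{t-1}\big\{1+\tfrac12t(t-1)\theta^2+O(\theta^3)\big\}^n .$$
Thus $n\ge\{2/t+o(1)\}\theta^{-2}\log(1/\alpha)$. Letting $t\downarrow1$ and $\epsilon\downarrow0$ gives $N^*\ge\{2\kappa^2-o(1)\}\gamma^{-2}\log(1/\alpha)$. Since $N^*\le N$, the proof is complete. □

**Proof of Theorem 4:** By (1) and Jensen's inequality,
$$\|J_\mu\|^2_{L^2(\mu)}\le\int_0^1\arcsin^2(1-2t)\,dt=\pi^2/4-2 .$$
Next, let $f$ be centered with norm one, and condition on $X_1$. Put $f_0(t)=E\{f(X_3)\mid X_1,\,u(X_1,X_3)=t\}$ and $F_0(u)=\int_0^uf_0$. Then $F_0(0)=F_0(1)=0$, $\int f_0^2\le1$ and $\langle\xi^\circ_{12},f\rangle=F_0(U_{12})$. We have the classical inequalities
$$\int_0^1\frac{F_0(u)^2}{u(1-u)}\,du\le\frac12\int_0^1f_0^2,\qquad\int_0^1F_0^2\le\frac1{\pi^2}\int_0^1f_0^2 .$$
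Their constants are the largest eigenvalues of the Anderson–Darling and Cramér–von Mises kernels (Anderson and Darling, 1952). Equality holds for $f_0(t)=\sqrt3(1-2t)$ and $f_0(t)=\sqrt2\cos\pi t$, respectively. Hence $\lambda_\mu\le1/2$ and $\lambda^\circ_\mu\le1/\pi^2$.

For sharpness, we use the concentration of distances in high dimensions (cf. Hall et al., 2005). After rescaling, write $X_i=A_i\mathbf G_i/\sqrt p$. Here $\mathbf G_i$ is standard Gaussian in $\mathbb R^p$, and $A_i>0$ is independent of it, with a fixed continuous distribution function $F$. As $p\to\infty$, we have $|X_i|\to A_i$ and $|X_i-X_j|^2\to A_i^2+A_j^2$ in probability.

Put $t_i=F(A_i)$. The indicator in $\xi_{12}(X_3)$ converges in $L^2$ to $\mathbb I(t_3\le t_2)$, and hence $U_{12}\to t_2$. Consequently,
$$\xi_{12}(X_3)\to w(t_2)\{\mathbb I(t_3\le t_2)-t_2\}$$
in probability. Both sides have $L^2$ norm one, so the convergence also holds in $L^2$. Taking conditional expectations gives $J_\mu(X_3)\to\arcsin(1-2t_3)$ in $L^2$. Finally, use $f(x)=f_0\{F(|x|)\}$ with each of the two extremal functions $f_0$. This gives $\lambda_\mu\to1/2$ and $\lambda_\mu^\circ\to1/\pi^2$. The same holds for $\nu$. □

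**Proof of Proposition 1:** Given the data and $\Pi\omega$, the permuted table is hypergeometric. So $E(T_\omega^\Pi)^2$ is either $0$ or $1/(m-1)$, and Markov's inequality bounds the cut-off.

If $U_{12}$ or $V_{12}$ lies in $\{0,1\}$, then $T_{12}=g_{12}=0$ almost surely. Otherwise, Lemma 1(b) gives $E(|T_{12}-g_{12}|\mid Z_1,Z_2)\le C\min(1,W_{12}/\sqrt n)$. Since $\operatorname{var}(\operatorname{ave}g_\omega)\le C/n$, the stated bound follows. It tends to zero by dominated convergence. □

## References

Anderson, T. W. and Darling, D. A. (1952) Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.*, **23**, 193–212.

Banerjee, B. and Ghosh, A. K. (2022) On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

Baringhaus, L. and Grübel, R. (2026) Efficiency of pattern-based independence test. arXiv:2605.12296.

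Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961) Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.*, **32**, 485–498.

Bolthausen, E. (1984) An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete*, **66**, 379–386.

Chen, Y. and Dubey, P. (2024) DiPMInd: distance profile based mutual independence testing for random objects. arXiv:2412.06766.

Goldstein, L. and Işlak, Ü. (2014) Concentration inequalities via zero bias couplings. *Statist. Probab. Letters*, **86**, 17–23.

Gretton, A. and Györfi, L. (2010) Consistent nonparametric tests of independence. *J. Mach. Learn. Res.*, **11**, 1391–1423.

Hall, P., Marron, J. S. and Neeman, A. (2005) Geometric representation of high dimension, low sample size data. *J. Royal Statist. Soc. Ser. B*, **67**, 427–444.

Heller, R., Heller, Y. and Gorfine, M. (2013) A consistent multivariate test of association based on ranks of distances. *Biometrika*, **100**, 503–510.

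Hoeffding, W. (1948a) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Hoeffding, W. (1948b) A non-parametric test of independence. *Ann. Math. Statist.*, **19**, 546–557.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Kallenberg, W. C. M. (1983) Intermediate efficiency, theory and examples. *Ann. Statist.*, **11**, 170–182.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022) Minimax optimality of permutation tests. *Ann. Statist.*, **50**, 225–251.

Liu, S., Shao, Q. and Xu, J. (2026) Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

Nikitin, Ya. (1995) *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press, Cambridge.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020) Ball covariance: a generic measure of dependence in Banach space. *J. Amer. Statist. Assoc.*, **115**, 307–317.

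Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22**, 1679–1706.

Rüschendorf, L. (2009) On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference*, **139**, 3921–3927.

Sarkar, S., Ghosh, A. K. and Goswami, A. (n.d.) A consistent test of independence between two random vectors of arbitrary dimensions. Manuscript, Indian Statistical Institute, Kolkata.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007) Measuring and testing dependence by correlation of distances. *Ann. Statist.*, **35**, 2769–2794.

Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2021) Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.

Zhou, H. and Müller, H.-G. (2025) Association and independence test for random objects. arXiv:2505.01983.

Zou, M., Xu, J., Ding, P. and Han, F. (2026) Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
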